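# THE ELZINGA-HEARN ALGORITHM FOR THE 1-CENTER PROBLEM NEEDS ONLY LINEARLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

We prove that the Elzinga-Hearn algorithm for the unweighted planar 1-center problem, with the farthest-point rule and exact arithmetic, stops after $O(n)$ iterations. Its worst-case complexity is therefore $\Theta(n^2)$. We also prove that relative accuracy $\epsilon$ is reached in $O(\log(1/\epsilon))$ iterations. Both bounds are best possible up to constant factors.

**Introduction.** The 1-center problem asks for the smallest circle covering $n$ given demand points in the plane. It can be solved in linear time by the method of Megiddo [9], and in expected linear time by that of Welzl [11].

The older algorithm of Elzinga and Hearn [5], in the form given by Drezner and Shelah [4], keeps a group of three points and repeatedly exchanges one of them for the point farthest from the current center. It is simple and performs well in experiments [7]. The same kind of exchange is used for other minimax problems [3] and in Gärtner's code for smallest enclosing balls [6].

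Drezner and Shelah [4] state a lower bound of $\Omega(n)$ iterations, that is, $\Omega(n^2)$ time. Their upper bound, obtained by counting groups, is $O(n^3)$ iterations, or $O(n^2)$ iterations if the rule for choosing the new point is changed. For an $\epsilon$-approximate solution their bounds are $\Omega(\log(1/\epsilon))$ and $O(\log^2(1/\epsilon))$ iterations. We know of no later improvement of these bounds.

Here we close both gaps. For every starting group and every way of breaking ties, the algorithm stops after $O(h)$ iterations, where $h\le n$ is the number of vertices of the convex hull. The bound on the running time thus drops from $O(n^4)$ to the exact order $n^2$. An $\epsilon$-approximate solution is reached after $O(\log(1/\epsilon))$ iterations. The constants are absolute, and we do not estimate them.

Three familiar ideas are used. The second relation in (2) is standard in the analysis of core-sets [1]. Inequality (4) is Radzik's inequality for Newton's method [10]. Measuring constraints by their slack at the optimum is in the spirit of [2, 8]. The main new step is Lemma 9, which shows that only a bounded number of long sequences of Newton steps can pass a given distance from the optimal center.

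**The algorithm.** The demand points are distinct, and arithmetic is exact.

*Step (1)* Choose a group $I_0$ of two or three demand points, and set $k=0$.

*Step (2)* Compute the center $x_k$ and the radius $r_k$ of the smallest disk covering $I_k$.

*Step (3)* Let $p_k$ be a demand point farthest from $x_k$, at distance $D_k$. If $D_k=r_k$, stop.

*Step (4)* Let $I_{k+1}$ consist of two or three points of $I_k\cup\{p_k\}$ that have the same smallest covering disk as $I_k\cup\{p_k\}$. Increase $k$ by one and return to Step 2.

All choices are arbitrary. The version in [4] always keeps three points. We call the group $I_k$ with its disk *state* $k$, and the passage to state $k+1$ *iteration* $k$. An iteration takes $O(n)$ time and strictly increases the radius.

As in [4], let $R_k=\min_{i\le k}D_i$. An *$\epsilon$-approximate solution* has been reached when $R_k/r_k-1\le\epsilon$.

**An example.** The lower bounds are stated in [4], but the example printed there needs repair. As its parameter $\delta$ tends to zero, the squared diameter of the $i$th circle tends to $4-1.4\xi^2+0.36\xi^4$, where $\xi=2^i\epsilon$. This decreases with $i$, whereas the radii in the algorithm increase. We therefore give another example.

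THEOREM 1. *In the worst case the algorithm needs $\Omega(n)$ iterations to stop, and $\Omega(\min\{n,\log(1/\epsilon)\})$ iterations to reach an $\epsilon$-approximate solution, for large $n$ and small $\epsilon$.*

PROOF. Let $m\le n-2$ and $\tau=8^{-m}/4$. Take $a=(0,1)$, $b=(0,-1)$ and
$$q_i=\Big(4^{-i},\ \sqrt{1+2^{1-i}\tau-16^{-i}}\Big),\qquad i=1,\dots,m.$$
Put any remaining points on the segment $ab$. The triangle $abq_i$ is acute, because $|q_i|>1$ and the second coordinate of $q_i$ lies in $(0,1)$. Also,
$$|q_j-(\xi,0)|^2-|a-(\xi,0)|^2=2\cdot4^{-j}(2^j\tau-\xi).$$
Hence the center for $\{a,b,q_i\}$ is $(2^i\tau,0)$. At this center the displayed quantity is negative for $j<i$, equals $2^{-i-1}\tau$ for $j=i+1$, and is less than $2^{1-j}\tau\le2^{-i-1}\tau$ for $j\ge i+2$. The next group is therefore $\{a,b,q_{i+1}\}$.

Starting from $\{a,b,q_1\}$, the algorithm makes $m-1$ iterations. Until it stops, $r_k^2\le1+4^{m-1}\tau^2$ and $R_k^2\ge1+4^m\tau^2$, so $R_k/r_k-1\ge16^{-m}/64$. ∎

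**The geometry of an iteration.** We write $X\lesssim Y$ for $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. The symbol $O(Y)$ may denote a vector. A subscript $K$ indicates that the constant may depend on $K$.

Translate and scale so that the optimal circle is the unit circle about the origin. For a demand point $p$ define
$$s(p)=\tfrac12(1-|p|^2),\qquad f_p(x)=-p\cdot x-s(p),\qquad H=\max_p f_p,\qquad V_p=H-f_p .$$
We call $s(p)\ge0$ the *slack* of $p$. Since $|p-x|^2=1+|x|^2+2f_p(x)$, the point $p$ is farthest from $x$ exactly when $V_p(x)=0$. The origin is in the convex hull of the points of slack zero, so $H\ge0=H(0)$. The function $H$ is convex and 1-Lipschitz, and $H(\theta x)\le\theta H(x)$ for $0\le\theta\le1$.

For state $k$ put
$$\rho_k=|x_k|,\qquad g_k=\tfrac12(1-r_k^2),\qquad z_k=g_k+\tfrac12\rho_k^2,\qquad v_k=\tfrac12(D_k^2-r_k^2).$$
The *gap* $g_k$ decreases with $k$. A point $p$ lies in disk $k$ exactly when $f_p(x_k)\le-z_k$, with equality on the circle. Thus $v_k=H(x_k)+z_k=V_p(x_k)$ for every $p$ on the circle.

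A state is *triangular* if three points of the group lie on the circle. Their triangle is then not obtuse. Otherwise the state is *diametral*: two points form a diameter, and the third, if there is one, is strictly inside.

The center is a convex combination $\sum\lambda_pp$ of the points of the group on the circle. Each *weight* $\lambda_p$ is at most $1/2$, because $\sum\lambda_p(p-x_k)=0$. For every $y$,
$$\sum\lambda_p|p-y|^2=r_k^2+|y-x_k|^2. \tag{1}$$
Taking $y=0$ and $y=x_{k+1}$ gives
$$g_k=\tfrac12\rho_k^2+\sum\lambda_ps(p),\qquad |x_{k+1}-x_k|^2\le2(g_k-g_{k+1}). \tag{2}$$
In particular $g_k\le z_k\le2g_k$ and $v_k\ge g_k$.

Let $\lambda$ be the weight of $p_k$ in state $k+1$. Suppose the other points of positive weight have squared distance at least $r_k^2-2d$ from $x_k$, where $d\ge0$. Then (1) for state $k+1$, with $y=x_k$, gives
$$0<g_k-g_{k+1}\le\lambda v_k\le2(g_k-g_{k+1})+d. \tag{3}$$

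From $1\le D_k\le r_{k+1}+|x_{k+1}-x_k|$ and (2) we get $g_k-g_{k+1}\ge g_{k+1}^2/2$. So the gap falls below any fixed constant in $O(1)$ iterations. Let $K_0$ be a sufficiently large absolute constant. We discard these first iterations and assume $g_k\le K_0^{-2}$ throughout.

Call iteration $k$ a *slide* with the pair $a,b\in I_k$ if $a,b$ lie on circle $k$ and $I_{k+1}=\{a,b,p_k\}$ is an acute triangle. Let $\nu$ be the unit normal of $ab$ pointing toward $p_k$, let $\sigma_k\le2$ be the distance of $p_k$ from the line $ab$, and put $t_k=v_k/\sigma_k\ge v_k/2$.

LEMMA 1. *In a slide, $x_{k+1}=x_k+t_k\nu$. If the next iteration is a slide with the same pair, it has the same normal, and*
$$\frac{v_{k+1}}{v_k}+\frac{\sigma_{k+1}}{\sigma_k}\le1. \tag{4}$$
*If $|a-b|\ge3/2$ and $s(a),s(b)\lesssim g_k$, then the component of $x_k$ parallel to $ab$ is $O(g_k)$, and*
$$\sigma_k\,(x_{k+1}\cdot\nu)=-s(p_k)+O(g_k). \tag{5}$$

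PROOF. Both centers lie on the bisector of $ab$. In the direction $\nu$, the function $f_{p_k}-f_a$ decreases at rate $\sigma_k$, and it goes from $v_k$ to $0$. The next slide must move in the same direction in order to keep $p_k$ covered. Then $v_k\ge(f_{p_{k+1}}-f_a)(x_k)=v_{k+1}+\sigma_{k+1}t_k$, which is (4). The remaining claims follow from $(a-b)\cdot x_k=s(b)-s(a)$ and $(p_k-a)\cdot x_{k+1}=s(a)-s(p_k)$. ∎

In consecutive slides with one pair, $v$ and $\sigma$ decrease, and their product falls by a factor of at least 4 each time. Hence
$$t_{k+i}\ge4^i(v_{k+i}/v_k)^2\,t_k. \tag{6}$$
Note also that an acute triangle $abp$ of demand points has circumradius $r\le1$, and its height over $ab$ is $\sigma=|p-a||p-b|/(2r)$. If $|a-b|\ge3/2$, this gives
$$\min\{|p-a|,|p-b|\}\le3\sigma. \tag{7}$$

For $x_k\ne0$ put $e_k=x_k/\rho_k$ and $\alpha_k=g_k/\rho_k$. By (2), $g_k\le\alpha_k$ and $g_k\le2\alpha_k^2$. The two unit vectors perpendicular to $e_k$ are the *poles* of the state. The state is *far* if $\alpha_k\le1/K_0$. The implied constants in Lemmas 2 to 6 do not depend on $K_0$.

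LEMMA 2. *In a far state $k$ the group contains two points $a,b$ on the circle that have slack $O(g_k)$ and lie within $O(\alpha_k)$ of opposite poles. The line $ab$ has a unit normal $\nu_k=-e_k+O(\alpha_k)$. In a diametral state $ab$ is the diameter. In a triangular state the third point lies on the side of $ab$ to which $\nu_k$ points. For either pole $u$ and every $y$,*
$$|y\cdot u|\le H(y)+O(\alpha_k|y|+g_k). \tag{8}$$

PROOF. Let $a,b$ have the two largest weights. Each of these weights is at least $1/4$, so the slacks are at most $4g_k$. Since $a\cdot x_k=z_k-s(a)=O(g_k)$, the point $a$ is within $O(\alpha_k)$ of a pole, and so is $b$. The two poles are different, because the weights add up to at least $2/3$ and $x_k\cdot u=0$.

Suppose the state is triangular and the third point $c$ is on the wrong side. Then $c\cdot e_k\ge-O(\alpha_k)$. The equation $c\cdot x_k=z_k-s(c)$ now shows that $s(c)\lesssim g_k$ and that $c$ is within $O(\alpha_k)$ of a pole, say that of $b$. The inward normals of the sides $ab$ and $ac$ make an angle of at least $\pi/2$. The first is $e_k+O(\alpha_k)$ and the second is $\pm e_k+O(\alpha_k)$, so the sign is minus. We then use $a,c$ in place of $a,b$.

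Finally, (8) follows from $H\ge\max\{f_a,f_b\}$. ∎

We fix such a pair in each far state and call its points the *anchors*. Iteration $k$ is *long* if $-p_k\cdot x_k\ge K_0g_k$. For $K\ge K_0$, it is *$K$-steep* if $s(p_k)\ge Kg_k$, and *$K$-flat* otherwise. Since
$$-p_k\cdot x_k=s(p_k)+H(x_k), \tag{9}$$
a steep iteration is long. A long iteration starts from a far state.

LEMMA 3. *Let iteration $k$ be long, with anchors $a,b$, and put $\sigma_k=(p_k-a)\cdot\nu_k$. Then $\sigma_k\ge-p_k\cdot x_k/(2\rho_k)$, the triangle $abp_k$ is acute, and*
$$0\le(x_{k+1}-x_k)\cdot\nu_k\le v_k/\sigma_k .$$
*If $I_k$ has no third point, or its third point is strictly on the $\nu_k$ side of $ab$, the iteration is a slide with the pair $a,b$.*

PROOF. Write $p=p_k$. The first claim holds because $\sigma_k=-p\cdot e_k+O(\alpha_k)$. In the identity
$$(a-p)\cdot(a-b)=|a-p|^2+2s(p)-2s(a)-(a-p)\cdot(a+b)$$
we have $|a-p|\ge K_0\alpha_k/2$, $s(a)\lesssim\alpha_k^2$ and $|a+b|\lesssim\alpha_k$. So the angle at $a$ is acute, and likewise the angle at $b$. The circumcenter $x_k+(v_k/\sigma_k)\nu_k$ is strictly on the same side of $ab$ as $p$, so the angle at $p$ is acute. A third point on the $\nu_k$ side is strictly inside the circumcircle. This proves the last claim.

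It remains to bound the displacement when the state is diametral and its third point $c$ is not strictly on the $\nu_k$ side. For $q$ on the segment $ab$, let $\bar f_q$ be the corresponding convex combination of $f_a$ and $f_b$. Let $q$ be the foot of the perpendicular from $p$. Then $f_p-\bar f_q$ has gradient $-\sigma_k\nu_k$, equals $v_k$ at $x_k$, and is nonnegative at $x_{k+1}$. This gives the upper bound.

Let $q'$ be the foot of $c$. The function $f_c-\bar f_{q'}$ is negative at $x_k$, and its gradient is a nonnegative multiple of $\nu_k$. If $(x_{k+1}-x_k)\cdot\nu_k<0$, then $c$ is strictly inside disk $k+1$. But then $x_{k+1}$ is the circumcenter of $abp$, a contradiction. ∎

A *barrier* of a far state $k\ge1$ is a point of $I_{k-1}\cup I_k$ strictly on the $\nu_k$ side of the line through the anchors. We fix one if it exists, taking it from $I_k$ when possible. In a triangular state it is the third point.

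LEMMA 4. *If the barrier of a far state $k$ is farthest from $w$, then $(w-x_k)\cdot\nu_k\le0$. If there is no barrier, then $(x_{k-1}-x_k)\cdot\nu_k\le0$ and iteration $k-1$ is not long.*

PROOF. The barrier $c$ lies in disk $k$, and its foot $q$ lies between the anchors. The function $f_c-\bar f_q$ is nonpositive at $x_k$ and nonnegative at $w$, and its gradient is a negative multiple of $\nu_k$. This proves the first claim.

If there is no barrier, the state is diametral, so $x_k$ lies on the line through the anchors. The inequality follows because $x_{k-1}$ is in the convex hull of $I_{k-1}$.

Suppose that iteration $k-1$ is long, with anchors $a',b'$. The diameter of state $k$ joins $p_{k-1}$ to a point $c\in I_{k-1}$. The triangle $a'b'p_{k-1}$ is acute, so $c\ne a',b'$. By Lemma 3, state $k-1$ is diametral, and $c$ is on the line $a'b'$ or on the side opposite to $p_{k-1}$. The feet of $c$ and $p_{k-1}$ lie in the open segment $a'b'$, so the segment $cp_{k-1}$ meets this open segment. Thus $a'$ and $b'$ are strictly on opposite sides of the line $cp_{k-1}$, and one of them is a barrier, a contradiction. ∎

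A *$K$-run* is a maximal sequence of consecutive iterations $k$ such that both $k-1$ and $k$ are $K$-steep. In such a state $k$, the point $p_{k-1}$ has positive weight and too much slack to be an anchor. So it is the barrier, and iteration $k$ is a slide that drops it. A run therefore consists of slides with fixed anchors and a fixed normal $\nu$.

By (5), $x_k\cdot\nu<x_{k+1}\cdot\nu<0$ in a run. Together with Lemma 3, this gives
$$\rho_{k+1}<\rho_k,\qquad t_k\le\rho_k,\qquad\sigma_k\ge K\alpha_k/2 \tag{10}$$
for every $k$ in the run. The component of the center parallel to the line of the anchors is constant along the run. Hence
$$x_k=-\rho_k\nu+O(g_l),\qquad \rho_k-\rho_{k+1}\ge t_k/2\ge v_k/4. \tag{11}$$
The first relation holds for any $k,l$ in the run. The second holds when $k$ and $k+1$ are in the run, and follows from $\rho_k\ge x_k\cdot e_{k+1}$.

**Flat iterations.** Distinct runs are separated by a flat iteration. We count the flat iterations first.

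LEMMA 5. *For every $g>0$, there are $O_K(1)$ $K$-flat iterations with $g/2<g_k\le g$.*

PROOF. Fix a small absolute $\delta>0$. It suffices to treat consecutive states whose gaps all lie in $[(1-\delta)g,g]$. Number them $0,1,\dots$, and consider the iterations between them.

*(a) From state 2 on, all iterations are slides.* Call state $k$ tight if each point of $I_k$ has squared distance at least $r_k^2-4\delta g$ from $x_k$. By (3), after a tight state the new point has weight $O(\delta)$. The other two weights are then $1/2-O(\delta)$. So the new group is an acute triangle, and the new state is tight.

Suppose that neither state 0 nor state 1 is tight. Then both are diametral. By (1), the ends $a,b$ of the diameter of state 0 have squared distance at least $r_1^2-4\delta g$ from $x_1$. So the interior point of $I_1$ is the third point of $I_0$, and the new diameter joins $p_0$ to $a$ or $b$. This contradicts (3) with $d=0$.

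The claim follows. In each of these slides the pair has slacks $O(g)$ and length at least $3/2$.

*(b) The pair changes at most twice.* Suppose iteration $i$ keeps $a,b$ and iteration $i+1$ keeps $a,p_i$. The distance of $x_{i+1}$ from the line $ap_i$ is
$$d_i=\lambda_b\,\sigma_i\,|a-b|/|a-p_i|\ge\sigma_i/4,$$
where $\lambda_b$ is the weight of $b$ in state $i+1$. Since disk $i+2$ covers $b$, the center now moves away from this line.

After any iteration $j$ of the stretch that keeps $a,p_i$, the distance of the center from the line is $\sigma_j$ times the weight of $p_j$. Hence $\sigma_i/4\le d_i\lesssim\delta\sigma_j$. In particular, both $ab$ and $ap_i$ pass within $O(\delta)$ of $x_{i+1}$, so their normals are opposite up to $O(\delta)$. The squared radius grows by at most $2\delta g$, so the center moves by at most $\delta g/d_i\le4\delta g/\sigma_i$ during the whole stretch.

Suppose there are three successive changes, after iterations $i<i'<i''$. Let $\nu$ be the normal of iteration $i$. Then $\sigma_i\lesssim\delta\sigma_{i'}\lesssim\delta^2\sigma_{i''}$, and
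$$x_{i''+1}-x_i=t_i(\nu+O(\delta)).$$
The pair kept by iteration $i''+1$ has midpoint $x_{i''+1}+d_{i''}(\nu+O(\delta))$. The mean squared distance of its two points from $x_i$ is therefore at least $r_i^2+d_{i''}t_i$. This gives $2v_i\ge d_{i''}t_i$, so $\sigma_i\ge\sigma_{i''}/8$. That is impossible for small $\delta$.

*(c) A stretch with a fixed pair ends within $O_K(1)$ iterations after a $K$-flat iteration $k$.* Put $y_l=x_l\cdot\nu$. By (5), $y_{k+1}\ge-O_K(g/\sigma_k)$ and $\sigma_{k+1}y_{k+2}\le O(g)$. Hence
$$v_{k+1}=\sigma_{k+1}(y_{k+2}-y_{k+1})\lesssim_Kg.$$
By (6), the step lengths grow geometrically from $t_{k+1}\gtrsim g/\sigma_k\gtrsim g$.

Suppose the stretch is long enough. After $O_K(1)$ iterations we reach $l$ with $y_l\ge Ag$, where $A$ is a large absolute constant. After $O_K(1)$ more we reach $m$ with $y_m\ge A'g/\sigma_l$, where $A'$ is large in terms of $K$.

Since $H(x_m)\lesssim_Kg$, every point $q$ of slack zero satisfies $q\cdot\nu\ge-O_K(g/y_m)$. These points lie on the unit circle, and their convex hull contains the origin. So each of the two unit vectors perpendicular to $\nu$ has such a point within distance $O_K(g/y_m)$.

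Let $a$ be the point of the pair nearer to $p_l$. Since $a\cdot x_m=O(g)$ and $s(a)\lesssim g$, it is within $O(g/y_m)$ of one of these two vectors. Hence some $q$ of slack zero has $|q-a|\le\sigma_l/2$. By (7),
$$(p_l-q)\cdot x_l\ge\sigma_l\big(y_l/2-O(g)\big)>0.$$
Then $f_q(x_l)>f_{p_l}(x_l)$, contrary to the choice of $p_l$. ∎

LEMMA 6. *There is an absolute constant $K_1\ge2K_0$ with the following property. Let $S\ge0$, and call a point small if its slack is at most $S$. Consider consecutive states $i$ in which $g_i\ge K_1S$, $g_i>0$, and every point that is not small has slack at least $K_1g_i$. At most two of the iterations between these states choose a small point.*

PROOF. If a point $c$ that is not small has positive weight in state $i$, then $-c\cdot x_i=s(c)-z_i\ge s(c)/2$. Otherwise (2) gives $g_i\le\rho_i^2$. In both cases the state is far. Its anchors are small. Every small point $p$ in disk $i$ satisfies
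$$p\cdot e_i\ge(z_i-S)/\rho_i\ge\alpha_i/2.$$

A *move* from state $i$ to state $j$ is one iteration or one $K_1$-run. We claim that in a move
$$e_j=e_i+O(\alpha_i),\qquad\alpha_j\lesssim\alpha_i,\qquad\rho_j\le4\rho_i. \tag{12}$$
The anchors $a,b$ of state $i$ lie in both disks, so they have positive inner products with $e_i$ and with $e_j$. They are within $O(\alpha_i)$ of opposite poles, and $e_i$ is a positive combination of them. This gives the first relation. The second follows from $\alpha_j\le(a+b)\cdot e_j$.

The third relation follows from (10) for a run, and from $\rho_j^2\le2g_i$ when $g_i\le\rho_i^2$. In the remaining case, the point $c$ above has $-c\cdot e_i\ge s(c)/(2\rho_i)\ge K_1\alpha_i/2$. Hence $-c\cdot e_j\ge s(c)/(4\rho_i)$. Since $c$ lies in disk $j$, we also have $-c\cdot x_j\le s(c)$. This proves (12).

If $p_i$ is small, then $p_i\cdot e_i\le0<p_i\cdot e_{i+1}$, so $p_i$ is within $O(\alpha_i)$ of a pole.

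Suppose there are three successive choices of small points. At most six moves lead from the first of the three states to the last. By (12), the three chosen points, and the poles and anchors at the ends of these moves, all lie within $O(1/K_0)$ of two fixed opposite unit vectors. Two chosen points $p_k,p_l$, with $k<l$, are close to the same vector $u$.

For a point $p$ close to $u$, let $\theta(p)$ be its polar angle, increasing toward $-e_k$. For small $p,q$ close to $u$, and any of these states $i$, the mean value theorem gives
$$f_p(x_i)-f_q(x_i)=\kappa\rho_i\big(\theta(p)-\theta(q)\big)+O(S)\quad\text{for some }\kappa\in[\tfrac12,1].$$
Let $a_i$ be the anchor close to $u$, and note that $\rho_l\lesssim\rho_i$ for these states with $i\le l$. Up to errors $O(S/\rho_l)$, we obtain three inequalities:

- $\theta(p_l)\le\theta(p_k)$, because $p_k$ is farthest from $x_k$;
- $\theta(p_k)\le\theta(a_{k+1})$, because $p_k$ lies in disk $k+1$;
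- $\theta(a_i)\le\theta(a_j)$ for each later move up to state $l$, because $a_i$ lies in disk $j$.

Thus $\theta(p_l)\le\theta(a_l)+O(S/\rho_l)$, and so $v_l\lesssim S$. For large $K_1$ this contradicts $v_l\ge g_l$. ∎

LEMMA 7. *There are $O_K(n)$ $K$-flat iterations.*

PROOF. We may assume $K\ge K_1$. By Lemma 5, $O_K(n)$ flat iterations have a gap within a factor $K$ of the slack of some point. The iterations whose gap is not within this factor of any slack form at most $n+1$ blocks of consecutive iterations, according to the set $\{p:s(p)<g_k\}$. Lemma 6 applies to each block, with $S$ the largest slack in that set. A flat iteration in the block chooses a small point. So the block contains at most three flat iterations, counting its last iteration. ∎

**Crossings.** From now on $K_0$ is fixed. The *predecessor* of a far state $l$ is the iteration at which its barrier last entered the group, if there was one. If the state has no barrier, its predecessor is $l-1$.

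LEMMA 8. *There are numbers $0\le E_l\lesssim g_l$ such that, if $i$ is the predecessor of $l$, then $x_i\cdot\nu_l<0$ and $\rho_i+E_i\ge\rho_l+E_l$.*

PROOF. Let $E_l=A\sum g_j$, where $A$ is a large constant and the sum is over the iterations $j\ge l$ that belong to no $K_0$-run. Lemma 5 gives $E_l\lesssim g_l$. By Lemma 4,
$$\rho_i\ge-x_i\cdot\nu_l\ge-x_l\cdot\nu_l\ge\rho_l-O(g_l)>0.$$
If iteration $l-1$ belongs to no $K_0$-run, then $E_i\ge E_l+Ag_l$, which covers the error. Otherwise the barrier is $p_{l-1}$, so $i=l-1$, and (10) applies. ∎

We now come to the main lemma. A run passing a given distance from the origin uses up a barrier that was chosen beyond that distance. New barriers of this kind can be created, and the proof shows that they permit only a bounded number of further passages.

LEMMA 9. *Let $M$ be a sufficiently large multiple of 4, and let $K$ be sufficiently large in terms of $M$. For every $\rho>0$, only $O_K(1)$ $K$-runs contain both an iteration $l$ with $\rho_l\ge\rho$ and at least $M$ iterations with $\rho_l<\rho$.*

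PROOF. Implied constants without a subscript do not depend on $M$ or $K$. Divide the runs in question into $O(1)$ classes, so that normals in one class differ by at most $1/10$. Fix a class and call its runs *crossings*.

Let $\nu$ be the normal and $a_0,b_0$ the anchors of the first crossing. Let $k$ be its first iteration with $\rho_k<\rho$. Put $g=g_k$ and $\alpha=g/\rho\le1/K$. We consider only states $l\ge k$.

*(a) Outer states and marks.* Call state $l$, and iteration $l$, *remote* if $\rho_l+E_l\ge\rho$. Then $\rho_l\ge\rho-O(g_l)$, and the state is far. By (11), the last iteration of a crossing is not remote when $M$ is large.

If a remote iteration $i$ is not long, (9) gives $H(x_i)\lesssim g_i$, and hence
$$H(\rho e_i)\lesssim g_i. \tag{13}$$
Applying (8) with $y=\rho_ke_i$ and with $y=\rho e_i$, we then get
$$e_k=\pm e_i+O(\alpha_k),\qquad e_l=\pm e_i+O(\alpha)\quad\text{whenever }\rho_l\ge\rho/2. \tag{14}$$

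If all remote iterations are long, let *outer* mean remote. Otherwise let it mean remote with $x_l\cdot\nu<0$; by (14), the remote states then have $e_l=\pm\nu+O(1/K)$. In both cases, Lemma 8 shows that the predecessor of an outer state is outer, unless it is earlier than $k$. Also, each crossing after the first contains an outer iteration followed by one that is not outer.

A point of the group is *old* if it has stayed in the group since state $k$. It is *marked* if it is old or last entered at an outer iteration. Thus the barrier of an outer state $l>k$ is marked. A *seed* is an outer iteration that is not long.

*(b) An interval of iterations without seeds contains at most four crossings.* Let $l$ be an outer iteration of the interval, other than the first iteration of the interval. State $l$ has a barrier, since otherwise $l-1$ would be a seed by Lemma 4. Either iteration $l$ is a slide that drops this barrier, or state $l$ is diametral and the barrier left at iteration $l-1$. Charge $l$ to this departure. No departure is charged twice, because the state after a slide is triangular.

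If the interval has $X$ outer iterations, it has at most $X+3$ departures of marked points, and at least $X-1$ of them are charged. A crossing contains an outer iteration $l-1$ followed by a slide $l$ that is not outer. The departure of the marked point $p_{l-1}$ at iteration $l$ is not charged. This proves (b).

We may now assume that there is a seed. Let $i$ be the first one, and put $e=e_i$. Then $e_k=e+O(\alpha_k)$, and $e_l=e+O(\alpha)$ for every outer $l$.

*(c) Estimates from the first crossing.* We have $x_k=\rho_ke+O(g)$, so $v_k\lesssim g$ by (13). For a unit vector $e'=e_k+O(\alpha_k)$ and $\xi\ge\rho_k$, (10) gives
$$H(\xi e')\ge f_{p_k}(\xi e')\ge\tfrac12\sigma_k(\xi-\rho_k)-O(g). \tag{15}$$
Taking $\xi e'=\rho e$ shows that $\rho-\rho_k\lesssim g/\sigma_k$. Since $g/\sigma_k\le\min\{t_k,2\rho_k/K\}$, we get $\alpha_k\lesssim\alpha$.

Let $k\le\mu<k+M$. By (2), $p_\mu$ enters with weight at most $1/K$. So (3) gives $g_\mu-g_{\mu+1}\lesssim g/K$. For these $\mu$ we therefore have
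$$g_\mu\ge g/2,\qquad v_\mu\asymp g,\qquad\sigma_\mu\ge K\alpha/4,\qquad t_\mu\lesssim\rho/K.$$
Put $T_\mu=(\rho-x_\mu\cdot e)/2$. By (6), $T_\mu\asymp t_{\mu-1}$ for $k<\mu<k+M$.

Among the indices $k+M/4$, $k+M/2$ and $k+3M/4$ there are two, $m<m'$, whose chosen points are nearer to the same anchor. Name this anchor $a_0$, and write $T'=T_{m'}$. By (6),
$$g\lesssim t_k\ll T_m\lesssim t_m\ll T'\lesssim\rho/K,$$
where $\ll$ means that the ratio tends to zero as $M$ grows.

Let $W(T)$ be the set of points $x$ with $|x\cdot e-\rho|\le T$ that lie within $Ag$ of the line $\mathbb Re$. Put $W'=W(T')$. By (14), we can choose the absolute constant $A$ so that, for $T\le\rho/2$, every center satisfying the first condition also satisfies the second. We can also ensure that $\rho e_l\in W'$ for every outer $l$.

For $\mu\in\{m,m'\}$ we claim that
$$V_q(x)\ge V_q(x_\mu)+\sigma_\mu T_\mu/4\qquad\text{if }x\in W(T_\mu)\text{ and }|q-a_0|\le\sigma_\mu/2. \tag{16}$$
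Indeed,
$$V_q(x)\ge(f_{p_\mu}-f_q)(x)=V_q(x_\mu)+(q-p_\mu)\cdot(x-x_\mu).$$
Here $x-x_\mu=-\xi\nu+O(g)$ with $\xi\ge T_\mu$. Also $(p_\mu-q)\cdot\nu\ge\sigma_\mu/2$, and $|p_\mu-q|\le4\sigma_\mu$ by (7). This proves (16).

Below, *near* means within distance $O(\alpha)$, with a fixed and sufficiently large absolute constant. Inequality (16) applies to every point near $a_0$. A state whose center is in $W'$ has one anchor near $a_0$ and one near $b_0$. Consequently
$$v_l\ge K\alpha T'/16\qquad\text{if }x_l\in W'. \tag{17}$$
On the other hand, $W'$ has diameter $O(T')$, so
$$f_p-f_q\text{ varies by }O(\alpha T')\text{ on }W'\quad\text{if }p,q\text{ are near }b_0. \tag{18}$$

*(d) Suppose $s(p_l)\le K_0g$, and either $l$ is outer or $x_l\in W'$. Then $p_l$ is near $b_0$. If $l$ is outer, then also $|x_l-\rho e|\lesssim t_k$ and $H(x_l)\lesssim g$.*

From $f_{p_l}(\rho e)\lesssim g$ and $f_{p_l}(x_l)\ge0$ we get $|p_l\cdot e|\lesssim\alpha$. So $p_l$ is near $a_0$ or near $b_0$, and $H(x_l)=f_{p_l}(x_l)\lesssim\alpha\rho_l$. Comparing this with (15), where $\sigma_k\ge K\alpha/4$, gives $\rho_l-\rho\lesssim t_k$. The two estimates for outer $l$ follow. Thus $x_l\in W'$ in either case. Since $V_{p_l}(x_l)=0$, (16) shows that $p_l$ is not near $a_0$.

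*(e) Only $O_K(1)$ crossings have an old anchor.* By (9), part (d) applies to the first seed $i$. So $x_i\in W'$, and $p_i$ is near $b_0$. If $b_0\in I_i$, then $(f_{p_i}-f_{b_0})(x_i)\ge v_i$, and (17) and (18) give $V_{b_0}\ge v_i/2\ge g_i/2$ on $W'$. By (16), $V_{a_0}\ge v_{m'}\ge g/2$ on $W'$. The third point of $I_k$ left at iteration $k$. Hence every point $q$ that is still old after iteration $i$ has $V_q\ge g_i/2$ on $W'$.

Consider a crossing that comes after $i$ and before another seed $i'$. Let $l$ be one of its iterations with $\rho_l\ge\rho$. By (13), $H(\rho e_{i'})\lesssim g_l$. By (8), $\rho e_l=\rho e_{i'}+O(g_l)$, so $H(\rho e_l)\lesssim g_l$. Each anchor $q$ of the crossing has $f_q(\rho e_l)=O(g_l)$, and therefore $V_q(\rho e_l)\lesssim g_l$.

If an anchor is old, it follows that $g_l\gtrsim g_i$. By Lemma 5 this holds for only $O_K(1)$ runs after $i$. By (b), only $O(1)$ crossings come before the first seed or after the last. This proves (e).

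*(f) A crossing with no old anchor is followed by at most one more crossing.* The last iteration of the crossing is not outer, and the resulting state is triangular. By (d), the only point of its group that can be marked is the anchor $b$ near $b_0$.

Let $l$ be the next outer iteration, if there is one. Since $l-1$ is not outer, state $l$ has a barrier. This barrier is marked, so it is $b$. Let $w$ be the center at which $b$ was last chosen. By (d), $|w-\rho e|\lesssim t_k$ and $H(w)\lesssim g$. By Lemma 8, $\rho_l\le|w|+O(g)$.

Any outer center $x_j$ with $\rho_j\le|w|+O(g)$ is within $O(g)$ of the segment from $0$ to $w$. It therefore satisfies
$$v_j\lesssim g,\qquad|x_j-w|\lesssim t_k,\qquad x_j\in W(T_m). \tag{19}$$

Call a state $j$ *locked* if $x_j\in W'$ and its anchor $b'$ near $b_0$ has $V_{b'}(w)\le A'\alpha T'$. Here the absolute constant $A'$ is large enough to allow two applications of (18). State $l$ is locked, by one application, because $f_{b'}(x_l)\ge f_b(x_l)$ and $V_b(w)=0$.

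In a locked state $j$, the function $f_{p_j}-f_{b'}$ equals $v_j$ at $x_j$ and is at most $A'\alpha T'$ at $w$. By (17),
$$|p_j-b'|\,|x_j-w|\ge v_j/2. \tag{20}$$
Thus $|p_j-b'|\gtrsim K\alpha$, so $p_j$ is not near $b_0$. By (d), iteration $j$ is $K_0$-steep.

Suppose that (19) holds as well. Then (20) gives $|p_j-b'|\gtrsim v_j/t_k$. By (16) with $\mu=m$, we have $|p_j-a_0|>\sigma_m/2$, so $p_j$ is at distance $\gtrsim\sigma_m$ from the other anchor. By (7),
$$v_j/\sigma_j\lesssim t_k+g/\sigma_m\lesssim t_m\ll T'.$$
Lemma 3 now gives $-x_{j+1}\cdot\nu_j=\rho+O(t_m)$. Together with (14), this shows that $x_{j+1}\in W'$.

Apply this first with $j=l$. The point $b'$ lies in disk $l+1$, so a second application of (18) shows that state $l+1$ is locked. Its barrier is $p_l$, so $\rho_{l+1}\le\rho_l+O(g)$ by Lemma 8. Iteration $l+1$ belongs to a $K_0$-run, along which the anchors are fixed and $\rho_j$ decreases. By induction, the states stay locked and this run continues up to and including the first iteration $l'>l$ that is not outer.

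The triangular group $I_{l'+1}$ consists of $p_{l'}$ and two points that have been in the group since state $l$. Neither of these is $b$, which left at iteration $l-1$ or $l$. So no point is marked. The next outer state would need a marked barrier, so there is no further outer iteration. This proves (f).

Parts (e) and (f) prove the lemma. ∎

**The $O(n^2)$ bound.** Fix $M$ and $K$ as in Lemma 9; they are now absolute constants. The *core* of a $K$-run consists of all but its last $M$ iterations. Its *range* is the smallest interval containing the values $\rho_l$ in the core.

By Lemma 9, each number lies in $O(1)$ ranges. Coloring the intervals greedily, we can divide the runs with nonempty core into $O(1)$ *families* with pairwise disjoint ranges. We subdivide them so that normals in one family differ by at most $1/10$.

Let $N$ be a large absolute constant. An iteration of a core is *central* if it is not among the first $N$ or the last $N$ iterations of that core.

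LEMMA 10. *Let $k,l$ be central iterations of different runs in one family, with $\rho_k<\rho_l$. Either may be the earlier one. Then*
$$p_k\ne p_l,\qquad v_k\lesssim v_l+g_k,\qquad\sigma_k\lesssim\sigma_l .$$

PROOF. The implied constants in this proof do not depend on $K$ or $N$. Let $\nu$ be the normal of the run of $l$, and let $j$ be the last iteration of its core. Then $\rho_k<\rho_j$. Applying (11) in both runs gives
$$\rho_{l+1}-\rho_k\ge(N-1)(v_j+g_k)/4 .$$
We have $H(\rho_ke_j)\le v_j\rho_k/\rho_j$. So (8), applied to state $k$, gives
$$|e_k-e_j|\lesssim v_j/\rho_j+\alpha_k. \tag{21}$$
Hence $x_k=\rho_ke_j+O(v_j+g_k)$, and $v_k\lesssim v_j+g_k\le v_l+g_k$. Using (11) again,
$$x_k-x_i=(\rho_i-\rho_k)\big(\nu+O(1/N)\big)\qquad\text{for }i=l,\ l+1. \tag{22}$$

Let $a$ be the anchor of state $l$ nearer to $p_l$. By (7) and (22),
$$(f_{p_l}-f_a)(x_k)=-(p_l-a)\cdot(x_k-x_{l+1})<0.$$
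So $p_l$ is not farthest from $x_k$, and $p_k\ne p_l$.

Finally, suppose $\sigma_k\ge A\sigma_l$ for a large constant $A$. By (10), $\alpha_j\le v_j/\rho_j\le\sigma_j\le\sigma_k/A$ and $\alpha_k\le2\sigma_k/K$. By (21) and Lemma 2, the normals of the two runs differ by $O(\sigma_k/A+\sigma_k/K)$, and so do their anchors when suitably matched. So one anchor $a'$ of state $l$ satisfies $(p_k-a')\cdot\nu\ge\sigma_k/2$ and $|p_k-a'|\le4\sigma_k$. Since $(f_{p_k}-f_{a'})(x_k)\ge0$, (22) and (11) give
$$v_l\ge(f_{p_k}-f_{a'})(x_l)\ge(p_k-a')\cdot(x_k-x_l)\ge\sigma_k(\rho_l-\rho_k)/4\ge\sigma_kt_l/8 .$$
Thus $\sigma_k\le8\sigma_l$, a contradiction. ∎

THEOREM 2. *For every starting group and all choices in Steps 3 and 4, the algorithm stops after $O(h)$ iterations, where $h$ is the number of vertices of the convex hull of the demand points. It runs in $O(nh)$ time, and its worst-case complexity is $\Theta(n^2)$.*

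PROOF. By Lemma 7 there are $O(n)$ $K$-flat iterations. Hence there are $O(n)$ runs, and $O(n)$ iterations that are not central.

Within a run no point is chosen twice, because the anchors are fixed and the radius increases. By Lemma 10, each point is therefore chosen in at most one central iteration of each family. So there are $O(n)$ iterations in all.

Only vertices of the convex hull can be farthest points. Deleting all other points, except those of the starting group, leaves the execution unchanged. Thus $n$ may be replaced by $h+3$. The matching lower bound is Theorem 1. ∎

**$\epsilon$-approximate solutions.** The same decomposition gives a bound that does not depend on $n$.

THEOREM 3. *For $0<\epsilon\le1/2$, every starting group and all choices in Steps 3 and 4, the algorithm reaches an $\epsilon$-approximate solution in $O(\log(1/\epsilon))$ iterations, and so in $O(n\log(1/\epsilon))$ time. For large $n$ and small $\epsilon$, the worst-case number of iterations is $\Theta(\min\{n,\log(1/\epsilon)\})$.*

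PROOF. Since $D_k\le1+\rho_k$, (2) gives $R_k/r_k-1\lesssim\sqrt{g_k}$. It therefore suffices to count the iterations with $g_k\ge\gamma$, where $\gamma$ is a small constant times $\epsilon^2$. Put $L=\log(1/\gamma)$.

By Lemma 5, $O(L)$ of these iterations are $K$-flat. So they meet $O(L)$ runs, and all but $O(L)$ of them are central. For the central ones, $v_k$ and $\sigma_k$ lie in $[\gamma,2]$, by (10). Fix a family and a large constant $A$. By (4), each central iteration $k$ falls under one of three cases.

*Case a.* $\sigma_{k+1}\le\sigma_k/2$. List these iterations in order of decreasing $\rho_k$. Those of one run are consecutive in the list, and $\sigma$ is at least halved from each of them to the next. The run changes $O(L)$ times. By Lemma 10, $\sigma$ grows by at most a constant factor at each change. So the list has $O(L)$ entries.

*Case b.* $v_{k+1}\le v_k/2$ and $v_k\ge Ag_k$. For these iterations, the inequality $v_k\lesssim v_l+g_k$ of Lemma 10 implies $v_k\lesssim v_l$. The argument of Case a applies, with $v$ in place of $\sigma$.

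*Case c.* $v_{k+1}\le v_k/2$ and $g_k\le v_k<Ag_k$. Cut the runs wherever the gap passes a power of 2. This gives $O(L)$ pieces. Since $v$ decreases along a run, each piece contains $O(1)$ such iterations.

There are $O(1)$ families, so the total is $O(L)$. The last statement follows from this bound and Theorems 1 and 2. ∎

Note that if the coordinates are integers in $[0,U]$, with $U\ge2$, every squared radius is a rational number of size at most $U^2$ with denominator at most $4U^4$. A positive gap is then at least a constant times $U^{-10}$. The proof of Theorem 3 shows that the exact solution is found in $O(n\log U)$ arithmetic operations, in place of the $O(n\log^2U)$ given in [4].
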